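# Solving Implicit Models up to the Exact Well-Posedness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit model predicts by solving an equation $x=\phi(Ax+b)$. El Ghaoui, Gu, Travacca, Askari and Tsai proved that a Perron–Frobenius condition on $A$ gives a unique solution, and a linearly convergent iteration, for every blockwise Lipschitz activation map. Later refinements still require contraction or monotonicity. We obtain linear convergence under a condition that is necessary as well as sufficient: positivity of a margin $m$. A derivative-free iteration reduces the residual by the factor $1-m/2$ at each step, in every dimension, and the ordinary iteration also converges once each block has its own step size. For componentwise activations with values in $[-1,1]$, a bisection scheme reaches residual $\epsilon$ with $O(n\log(2+\|A\|_\infty/\epsilon))$ evaluations, however small the margin. We prove a matching lower bound.

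**Key words.** Implicit models, well-posedness, Perron–Frobenius theory, P-matrices, query complexity.

## 1. Introduction

### 1.1. Equilibria of implicit models

An implicit model [1] maps an input $u$ to $\hat y(u)=Cx+Du$, where the state $x\in\mathbb R^n$ solves
$$x=\phi(Ax+b),\qquad b=Bu. \tag{1.1}$$
Using such a model requires that (1.1) have exactly one solution, and that we can find it.

The main theorem of [1, Section 2.3] settles both points under one hypothesis. If $\phi$ is componentwise 1-Lipschitz and $\lambda_{\rm pf}(|A|)<1$, then the solution is unique and the iteration $x\leftarrow\phi(Ax+b)$ converges to it. A block version covers maps such as softmax and max-pooling. Subsequent conditions [2, 3, 4, 5] admit more matrices, but they still make the model contractive or monotone. Many well-posed models are neither.

We show that the computational half of the theorem extends to every matrix that is well-posed for the whole class of activation maps.

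### 1.2. Contributions and paper outline

- *Convergence under the exact condition* (Section 2). We replace the Perron–Frobenius (PF) condition by the weakest possible one, and give two linearly convergent iterations. The first has a dimension-free rate and solves one convex program per step. The second costs one forward pass per step. For the ReLU, the only hypothesis left is well-posedness itself.

- *Ill-conditioned models* (Section 3). The number of evaluations of $\phi$ need only grow logarithmically with $1/m$. For componentwise maps we determine its optimal order. We also show that arbitrary componentwise maps are no harder than the ReLU, up to a polynomial-time reduction.

The criterion for unique solvability is classical in the componentwise case. The new results are the algorithms and their bounds. Section 4 discusses prior work, and the proofs are in the appendices.

### 1.3. Notation

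We write $[L]=\{1,\dots,L\}$ and $s_+=\max(s,0)$. Absolute values and inequalities between arrays are entrywise. The PF eigenvalue of a non-negative matrix $M$ is $\lambda_{\rm pf}(M)$, and $\|A\|_\infty$ is the max-row-sum norm. A *P-matrix* is a square matrix whose principal minors are all positive. The *residual* of a point $x$ is
$$r(x):=\phi(Ax+b)-x .$$

## 2. Well-Posedness and Convergence

### 2.1. The class of activation maps

Fix a partition $n=n_1+\dots+n_L$, exponents $p_l\in[1,\infty]$ and constants $\gamma_l>0$. For $z=(z_1,\dots,z_L)$, let $\|z_l\|$ denote the $l_{p_l}$-norm of block $l$, and set $\|z\|:=\max_l\|z_l\|$.

As in [1], a map is *BLIP* (blockwise Lipschitz) if $\phi(z)=(\phi_1(z_1),\dots,\phi_L(z_L))$ with each $\phi_l$ being $\gamma_l$-Lipschitz. The *CONE* (componentwise non-expansive) maps are the case $n_l=\gamma_l=1$. We write $A\in\mathrm{WP}(\phi)$ if (1.1) has exactly one solution for every $b$.

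Let $\Gamma=\operatorname{diag}(\gamma)$, and let $N(A)$ be the $L\times L$ matrix of induced norms of the blocks of $A$. The PF condition of [1] is $\lambda_{\rm pf}(\Gamma N(A))<1$.

### 2.2. The margin of a matrix

**Definition 2.1 (Margin).** The margin of $A$ is
$$m=m(A):=\min_{\|x\|=1}\ \max_{l\in[L]}\ \big(\|x_l\|-\gamma_l\|(Ax)_l\|\big).$$

We always have $m\le1$. We also use $\alpha:=\max\{1,\ \max_{\|x\|=1}\max_l\gamma_l\|(Ax)_l\|\}$.

The PF condition implies $m>0$. Indeed, if $m\le 0$, then the vector $\eta\neq0$ of block norms of a minimizer satisfies $\eta\le\Gamma N(A)\eta$, so $\lambda_{\rm pf}(\Gamma N(A))\ge1$.

### 2.3. Necessary and sufficient conditions for convergence

Suppose we move from $x$ to $x+\Delta$, and let $r=r(x)$. Then
$$r(x+\Delta)=(r-\Delta)+\phi(Ax+b+A\Delta)-\phi(Ax+b),$$
and therefore
$$\|r(x+\Delta)\|\le J_r(\Delta):=\max_{l\in[L]}\big(\|r_l-\Delta_l\|+\gamma_l\|(A\Delta)_l\|\big). \tag{2.1}$$
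The ordinary iteration takes $\Delta=r$. The function $J_r$ is convex and coercive, so we can minimize it instead. This defines the *minimax iteration*
$$x(t+1)=x(t)+\Delta(t),\qquad \Delta(t)\in\arg\min_\Delta J_{r(x(t))}(\Delta). \tag{2.2}$$
We also consider the *damped iteration*, with one step size per block:
$$x_l(t+1)=x_l(t)+h_l\,r_l(x(t)),\qquad l\in[L]. \tag{2.3}$$

**Theorem 2.2 (Exact condition for well-posedness and convergence, BLIP activation).** *The following are equivalent.*

*(a) $m(A)>0$.*

*(b) $A\in\mathrm{WP}(\phi)$ for every BLIP map $\phi$.*

*(c) For every BLIP map $\phi$, every $b$ and every $x(0)$, iteration (2.2) converges to a solution of (1.1).*

*(d) There is $h\in(0,1]^L$ such that, for every BLIP map $\phi$, every $b$ and every $x(0)$, iteration (2.3) converges to a solution of (1.1).*

*Under these conditions the solution $x^*$ satisfies $\|x-x^*\|\le\|r(x)\|/m$ for all $x$, and the minimax iterates obey*
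$$\|r(x(t))\|\le\Big(1-\frac m2\Big)^t\|r(x(0))\|. \tag{2.4}$$
*In (d) one may take $h_l=\beta^{l-1}$ with any $0<\beta\le m^4/(40\alpha)$. The convergence is then linear, with factor $1-\frac m2\beta^{L-1}$.*

*Proof.* See Appendix A.

**Remark 2.3.** A minimax step uses one evaluation of $\phi$. It uses no derivatives and no knowledge of $m$. For CONE maps it is a linear program with $n+1$ variables and $4n$ constraints. An inexact step with $J_r(\Delta)\le(1-m/4)\|r\|$ gives (2.4) with $m/4$ in place of $m/2$.

**Remark 2.4.** The rate in [1] is recovered. Taking $\Delta=r$ shows that a minimax step contracts the residual by a factor of at most $\|\Gamma N(A)\|_\infty$. Rescaling the blocks of the state preserves the BLIP class, and brings this number arbitrarily close to $\lambda_{\rm pf}(\Gamma N(A))$.

**Remark 2.5.** For each $r$ and $\Delta$, some affine BLIP map attains equality in (2.1). So (2.2) is the best worst-case step that can be chosen from the current residual alone. Its worst-case factor is at least $1-2m$, which makes (2.4) sharp up to the constant in front of $m$ (Appendix A.5).

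**Remark 2.6.** Unlike the PF condition, $m>0$ is co-NP-hard to verify, by [12] and the transformation below. The minimax iteration can be run without verifying it. The rate we prove for (2.3) is exponentially poor in $L$; its interest is that damping alone reaches the exact threshold.

### 2.4. Monotone activation maps

Most refinements of [1] concern non-decreasing activations. These are covered as well.

**Corollary 2.7 (Exact condition, monotone activation).** *Assume $A\in\mathrm{WP}(\mathrm{ReLU})$. Let $\phi$ be any non-decreasing CONE map, and set*
$$\psi(z)=2\phi(z)-z,\qquad A'=(2I-A)^{-1}A,\qquad b'=2(2I-A)^{-1}b .$$
*Then $\psi$ is a CONE map and $m(A')>0$. The solution of (1.1) is $x=\phi(A'y+b')$, where $y$ solves $y=\psi(A'y+b')$.*

*Proof.* See Appendix B.

All our upper bounds therefore apply, after this change of variables, to every well-posed ReLU model.

For example, let $A=-a\Pi$, where $\Pi$ is the $3\times3$ cyclic permutation matrix and $a>2$. The principal minors of $I-A$ are $1$ and $1+a^3$, so $A\in\mathrm{WP}(\mathrm{ReLU})$ by [8]. However, $I-A$ has eigenvalues with real part $1-a/2<0$. Each of the conditions in [2, 3, 4] excludes this. With the ReLU and $b=(I-A)\mathbf 1$, the equilibrium $\mathbf 1$ is unstable under (2.3) for every choice of equal step sizes.

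### 2.5. Models that are far from contractive

The next family, familiar from Rump's work [10], measures the gain for CONE maps.

**Proposition 2.8 (Separation from contraction conditions).** *Let $n\ge2$, $W_{ij}=\operatorname{sign}(j-i)$ and $A=aW$ with $0<a<1$. Then*
$$m(A)\ge\Big(\frac{1-a}{1+a}\Big)^n .$$
*Moreover $\lambda_{\rm pf}(|A|)=a(n-1)$, and $A$ has an eigenvalue of modulus $a\cot\frac{\pi}{2n}$.*

*Proof.* See Appendix C.

A condition that makes the model a contraction for all CONE maps, in any norm, must fail once $a\cot\frac\pi{2n}\ge1$. On this family Theorem 2.2 thus allows weights larger by a factor of order $n$. For $a=2/n$ and any $n\ge4$, no norm gives a contraction, yet (2.4) holds with the factor $1-1/162$.

## 3. Ill-Conditioned Models

The bound (2.4) is weak when $m$ is tiny. We now treat $A$ and $b$ as known and $\phi$ as a black box. One *evaluation* returns the vector $\phi(z)$ at a point $z\in\mathbb R^n$ of our choice.

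### 3.1. Evaluation bound for BLIP maps

**Theorem 3.1 (Logarithmic dependence on the margin, BLIP map).** *Assume $m>0$, and let $0<\epsilon<1$. A deterministic method finds $x$ with $\|r(x)\|\le\epsilon\|r(0)\|$ using at most*
$$2+4\Big(\sum_{l\in[L]}n_l^2\Big)\log_2\frac{25\alpha^2}{m^2\epsilon}$$
*evaluations.*

*Proof.* See Appendix D.

This theorem does not bound the computation between evaluations. For CONE maps we can describe that computation explicitly, and remove $m$ from the count when $\phi$ is bounded.

### 3.2. Bisection for CONE maps

Absorb $b$ into $\phi$, so that (1.1) reads $x=\phi(Ax)$. For each coordinate $i$ we keep a finite set $T_i$ of *knots* at which $\phi_i$ is known, starting from $T_i=\{0\}$. The connected components of $\mathbb R\setminus T_i$ are called *cells*. A cell is *final* if its length is $\epsilon$.

A bounded cell is split at its midpoint. The cell $(t,\infty)$ is split at $\max(\epsilon,2t)$, and negative half-lines are treated symmetrically. One round proceeds as follows.

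1. Form the CONE map $\psi_i(s)=\min_{t\in T_i}\{\phi_i(t)+|s-t|\}$. Solve $x=\psi(Ax)$, and put $z=Ax$.
2. If no $z_i$ lies in a non-final cell, return $x$.
3. Otherwise split every non-final cell that contains its $z_i$. A single evaluation gives $\phi$ at all the new knots.

**Theorem 3.2 (Bisection bound, CONE map).** *Assume $m>0$, and let $0<\epsilon\le1$. The scheme returns $x$ with $\|r(x)\|_\infty\le\epsilon$ after at most*
$$1+n\big(3+2\log_2(1+Z/\epsilon)\big)$$
*evaluations, where $Z=\|A\|_\infty\|\phi(b)\|_\infty/m$. If $\phi$ takes values in $[-1,1]^n$, one may take $Z=2\|A\|_\infty$ instead.*

*In round $t$, step 1 amounts to one linear complementarity problem with a P-matrix (P-LCP), of order at most $2nt$.*

**Corollary 3.3 (Equivalence with the ReLU case).** *Consider rational $A,b$ with $m(A)>0$, and CONE maps that can be evaluated to any requested number of bits in polynomial time. Finding a point of residual at most $2^{-k}$, with $k$ given in unary, is polynomial-time Turing equivalent to P-LCP.*

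*Proof.* See Appendix E for both statements.

### 3.3. A matching lower bound

**Theorem 3.4 (Lower bound, CONE map).** *Let $0<\epsilon\le(216n)^{-2}$. There is a matrix $A$ with $\lambda_{\rm pf}(|A|)=1/2$ and $\|A\|_\infty\le1/\epsilon$ that has the following property. Any deterministic method that attains residual at most $\epsilon$, for $b=0$ and all CONE maps with values in $[-1,1]^n$, needs more than*
$$n\Big\lfloor\tfrac16\log_3(1/\epsilon)\Big\rfloor$$
*evaluations in the worst case.*

*Proof.* See Appendix F.

For $\|A\|_\infty\le1/\epsilon$, activations with values in $[-1,1]$, and $\epsilon$ as above, the deterministic complexity is therefore $\Theta(n\log(1/\epsilon))$. It has the same order under the PF condition and under the exact condition.

## 4. Prior Work

### 4.1. In implicit deep learning

Winston and Kolter [2] assume that $I-A$ is strongly monotone. Revay, Wang and Manchester [3] weaken this to diagonal stability. Jafarpour, Davydov, Proskurnikov and Bullo [4] use a weighted $l_\infty$ logarithmic norm. Gokhale, Proskurnikov, Kawano and Bullo [5] give sharp matrix inequalities for contractivity. The PF test itself remains in use [6], and Borisevich [7] studies continuation methods under regularity certificates. The conditions of [2, 3, 4] are easy to impose during training. Ours is not, but it admits strictly more models.

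### 4.2. In complementarity and robust control

A matrix $A$ is well-posed for the ReLU exactly when $I-A$ is a P-matrix; this is the theorem of Samelson, Thrall and Wesler [8]. Nonlinear versions go back to Sandberg and Willson [9]. For CONE maps, $m>0$ says that Rump's sign-real spectral radius [10] is below one. For blocks, it is a structured singular value condition in the sense of Doyle [11]. We do not claim the equivalence of (a) and (b) as new. The number $1/m$ corresponds to the condition number of Zamani and Hladík [13].

The existence of one descent direction for a whole convex set of nonsingular matrices is the idea behind Clarke's inverse function theorem [14]. Sign-dependent auxiliary equations like (A.4) appear in Rohn's work [15].

Part (d) is a global nonlinear counterpart of the Fisher–Fuller theorem [16]. Its proof combines nested fixed points, as in [27], with separation of time scales, which [17] uses for linear-threshold networks.

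Interior-point methods for P-LCP are polynomial in the input size and the handicap of the matrix [18], or its best rescaling [19]. They rely on the explicit piecewise-linear structure. Our reduction in Appendix E.2 is in the spirit of Borzechowski et al. [20].

### 4.3. In fixed-point computation

Chen, Li and Yannakakis [22] find fixed points of $l_\infty$-contractions with $O(n\log(1/\epsilon))$ queries. Haslebacher, Lill, Schnider and Weber [23] obtain a bound quadratic in $n$ for every $l_p$-norm, which is the case $L=1$ of Theorem 3.1. We borrow from these papers the idea of selecting a query by a topological fixed-point theorem, and combine it with multiplicative weights [28]. Successive piecewise-linear refinement is classical for separable convex minimization [21].

Polynomial running time is now known for $l_\infty$, by a method of OpenAI described in [24], for even $p$ [25], and for every fixed $p$ [26]. We do not improve those running times. All of these fixed-point results require a non-expansive map, whereas the models of Proposition 2.8 can expand every norm by a factor of order $n$.

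## 5. Concluding Remarks

### 5.1. Running time

Theorem 2.2 uses $O(m^{-1}\log(1/\epsilon))$ convex programs. By Corollary 3.3, a running time polynomial in the input length and $\log(1/\epsilon)$, for all well-posed CONE models, exists exactly when P-LCP has a polynomial-time algorithm. We leave that question open.

### 5.2. Training

Any tractable subset of $\{A:m(A)>0\}$ can now serve as a training constraint, whether or not it gives a contraction. Finding large subsets of this kind is a natural next step.

## Appendix A. Proof of Theorem 2.2

### A.1. Necessity

We use the following rank-one construction. If $v,w\in\mathbb R^{n_l}$ and $\|w\|\le\gamma_l\|v\|$, then some matrix $D_l$ of induced norm at most $\gamma_l$ maps $v$ to $w$. For $v\neq0$, take $D_l=wg^\top/\|v\|$, where $g$ has dual norm one and $g^\top v=\|v\|$. For $v=0$, take $D_l=0$.

Suppose $m\le0$. Then some $x\ne0$ has $\|x_l\|\le\gamma_l\|(Ax)_l\|$ for all $l$. The construction gives a linear BLIP map $D$ with $DAx=x$. Choose $c$ outside the range of the singular matrix $I-DA$. For $\phi(z)=Dz+c$ and $b=0$, equation (1.1) has no solution. Hence (b), (c) and (d) all fail.

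From now on we assume $m>0$.

### A.2. Existence and uniqueness

Put $f(x)=\phi(Ax+b)$. This map is $\alpha$-Lipschitz. By the definition of $m$,
$$m\|x-y\|\le\max_{j\in[L]}\big(\|x_j-y_j\|-\|f_j(x)-f_j(y)\|\big)\qquad\text{for all }x,y. \tag{A.1}$$

We claim that for each $l\in\{0,\dots,L\}$ and each $x$ there is a unique vector $P_lx$ that agrees with $x$ in the blocks $j>l$ and satisfies $f_j(P_lx)=(P_lx)_j$ for $j\le l$. For $l=0$, take $P_0x=x$.

Assume the claim for $l-1$, and let $x,y$ differ only in block $l$. Apply (A.1) to $P_{l-1}x$ and $P_{l-1}y$. The blocks $j<l$ contribute zero, and the blocks $j>l$ contribute at most zero. Thus
$$m\|P_{l-1}x-P_{l-1}y\|\le\|x_l-y_l\|-\|f_l(P_{l-1}x)-f_l(P_{l-1}y)\|. \tag{A.2}$$
The left side is at least $m\|x_l-y_l\|$. So, with the later blocks fixed, $x_l\mapsto f_l(P_{l-1}x)$ is a contraction with factor $1-m$. Its unique fixed point determines $P_lx$, which proves the claim.

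The case $l=L$ is (b). Taking $y=x^*$ in (A.1) gives $m\|x-x^*\|\le\|r(x)\|$. Applying (A.1) to $P_lx$ and $P_ly$ gives
$$\|P_lx-P_ly\|\le\frac1m\max_{j>l}\|x_j-y_j\|, \tag{A.3}$$
where an empty maximum is zero.

### A.3. The minimax iteration

By (2.1) and homogeneity, it suffices to show that $\min_\Delta J_r(\Delta)\le1-m/2$ whenever $\|r\|=1$.

Write $r_l=\|r_l\|u_l$ with $\|u_l\|=1$. The map with blocks $z_l\mapsto(1+\gamma_l\|z_l\|)u_l$ is BLIP. By (b), there is a vector $y$ such that
$$y_l=\big(1+\gamma_l\|(Ay)_l\|\big)u_l,\qquad l\in[L]. \tag{A.4}$$
Then $\|y_l\|-\gamma_l\|(Ay)_l\|=1$ for every $l$, so $\|y\|\le1/m$.

Take $\Delta=sy$ with $s=m/2$. Since $r_l$ and $y_l$ are non-negative multiples of $u_l$,
$$\|r_l-\Delta_l\|+\gamma_l\|(A\Delta)_l\|=\big|\|r_l\|-s\|y_l\|\big|+s\|y_l\|-s\le\max\big(\|r_l\|,\,2s\|y_l\|\big)-s\le1-s .$$
This proves (2.4), and hence (c). The algorithm never has to compute $y$.

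### A.4. The damped iteration

Define
$$e_l(x)=\|x_l-(P_lx)_l\|,\qquad \kappa=1+\frac{4\alpha}{m^2},\qquad E(x)=\max_l\kappa^{-l}e_l(x).$$
Fix $x$, and write $e_l$ and $E$ for the values at $x$. Apply (A.2) with $y$ obtained from $x$ by replacing $x_l$ with $(P_lx)_l$. Since $P_{l-1}y=P_lx$, we get
$$\|P_{l-1}x-P_lx\|\le e_l/m,\qquad \|f_l(P_{l-1}x)-(P_lx)_l\|\le(1-m)e_l .$$
Summing the first inequality over the earlier blocks,
$$\|f_l(x)-f_l(P_{l-1}x)\|\le\frac\alpha m\sum_{j<l}e_j\le\frac\alpha m\cdot\frac{\kappa^lE}{\kappa-1}=\frac m4\kappa^lE .$$
Consequently,
$$\|f_l(x)-(P_lx)_l\|\le\Big(1-\frac{3m}4\Big)\kappa^lE,\qquad \|r_l(x)\|\le2\kappa^lE .$$

Let $x^+$ be the next iterate. Its block $x_l^+$ is a convex combination of $x_l$ and $f_l(x)$, so
$$\|x_l^+-(P_lx)_l\|\le\Big(1-\frac{3m}4h_l\Big)\kappa^lE .$$
Because $m\le1\le\alpha$, we have $\kappa\le5\alpha/m^2$ and hence $\beta\kappa\le m^2/8$. Thus $h_j\kappa^j\le h_l\kappa^l\,m^2/8$ for $j>l$, and (A.3) yields
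$$\|P_lx^+-P_lx\|\le\frac1m\max_{j>l}2h_j\kappa^jE\le\frac m4h_l\kappa^lE .$$
Adding these two estimates gives $e_l(x^+)\le(1-mh_l/2)\kappa^lE$. Therefore
$$E(x^+)\le\Big(1-\frac m2\beta^{L-1}\Big)E(x).$$
Finally, $\|x-x^*\|\le\sum_le_l/m\le L\kappa^LE(x)/m$. This proves (d) with the stated factor. ∎

### A.5. Proof of Remark 2.5

For equality in (2.1), use the rank-one construction to send $(A\Delta)_l$ to a vector of norm $\gamma_l\|(A\Delta)_l\|$ in the direction of $r_l-\Delta_l$. Add a constant to this linear map so that the current residual is $r$.

Let $\theta=\max_{\|r\|=1}\min_\Delta J_r(\Delta)$. A minimax step has $\|\Delta\|\le(1+\theta)\|r\|$. Summing over the iteration gives
$$\|x-x^*\|\le\frac{1+\theta}{1-\theta}\|r(x)\|$$
for every BLIP map and every $x$.

Now let $x$ attain the minimum in Definition 2.1. Choose $D_l$ to send $(Ax)_l$ to the vector of norm $\min(\|x_l\|,\gamma_l\|(Ax)_l\|)$ in the direction of $x_l$. For $\phi=D$ and $b=0$, we have $x^*=0$, $\|x\|=1$ and $\|r(x)\|=m$. Hence $\theta\ge(1-m)/(1+m)\ge1-2m$. ∎

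## Appendix B. Proof of Corollary 2.7

**Lemma B.1.** *For CONE maps, $m(A)>0$ if and only if $\det(I-DA)>0$ for every diagonal $D$ with $|D|\le I$. In that case $1/m\le\max_D\|(I-DA)^{-1}\|_\infty$.*

*Proof.* If $x=DAx\neq0$, then $|x|\le|Ax|$ and so $m\le0$. Thus $m>0$ implies that the determinant never vanishes. It is then positive, by continuity from $D=0$.

Conversely, for any $x$ we can choose $D$ with $|(I-DA)x|=(|x|-|Ax|)_+$. This gives both the converse and the bound. ∎

The ReLU equation is the complementarity problem
$$x\ge0,\qquad (I-A)x-b\ge0,\qquad x^\top((I-A)x-b)=0 .$$
By [8], it has a unique solution for every $b$ exactly when $I-A$ is a P-matrix.

For diagonal $H$ with $0\le H\le I$, the function $\det(I-AH)$ is affine in each diagonal entry. Its values at the vertices are $1$ and the principal minors of $I-A$, so it is positive throughout. In particular $2I-A$ is invertible, and for diagonal $|D|\le I$,
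$$\det(I-A'D)=\frac{\det\big(I-A(I+D)/2\big)}{\det(I-A/2)}>0 .$$
Lemma B.1 gives $m(A')>0$.

The secant slopes of $\psi$ lie in $[-1,1]$. With $y=\psi(z)$ and $x=\phi(z)=(z+y)/2$, the equation $z=Ax+b$ is equivalent to $z=A'y+b'$. ∎

## Appendix C. Proof of Proposition 2.8

Let $\|x\|_\infty=1$ and $\xi=\max_i(|x_i|-a|(Wx)_i|)_+$. For $i\in[n+1]$, define $y_i=\sum_{j\ge i}x_j-\sum_{j<i}x_j$. Then
$$y_i-y_{i+1}=2x_i,\qquad y_i+y_{i+1}=2(Wx)_i,\qquad y_{n+1}=-y_1 .$$
Put $v_i=a|y_i|+\xi$ and $q=(1+a)/(1-a)$. By the definition of $\xi$,
$$|y_i-y_{i+1}|\le v_i+v_{i+1}. \tag{C.1}$$
Hence $|v_i-v_{i+1}|\le a(v_i+v_{i+1})$. So each $v_i$ is at most $q$ times either of its neighbors.

Since $y_{n+1}=-y_1$, some index $i$ has $y_iy_{i+1}\le0$. At that index, (C.1) gives $(1-a)(|y_i|+|y_{i+1}|)\le2\xi$, and so $v_i,v_{i+1}\le q\xi$. It follows that $v_j\le q^n\xi$ for all $j$. Using (C.1) once more, $1=\|x\|_\infty\le q^n\xi$. This is the bound on $m$.

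All rows of $|W|$ sum to $n-1$. For $\omega=e^{\mathrm i\pi/n}$, summing geometric series shows that $(\omega^j)_{j\in[n]}$ is an eigenvector of $W$. Its eigenvalue is $(1+\omega)/(1-\omega)=\mathrm i\cot\frac\pi{2n}$. ∎

## Appendix D. Proof of Theorem 3.1

Evaluate $r(0)$, and stop if it is zero. Otherwise set
$$R=\frac{\|r(0)\|}m,\qquad \delta=\frac{m\epsilon\|r(0)\|}{6\alpha},\qquad z^*=Ax^*+b .$$
Then $\|x^*\|\le R$ and $\gamma_l\|z_l^*-b_l\|\le\alpha R$. Let $Q_l=[-R,R]^{n_l}$, and let $\bar\phi_l$ be $\phi_l$ clipped to $Q_l$. Clipping is non-expansive in every $l_p$-norm and fixes $x_l^*$. Hence $\|\bar\phi_l(z)-x_l^*\|\le\gamma_l\|z-z_l^*\|$ for all $z\in\mathbb R^{n_l}$.

*Candidates.* Taking nets of two balls, we obtain a set $\mathcal C_l$ of pairs $c=(\zeta,\xi)$ with
$$|\mathcal C_l|\le(1+4\alpha R/\delta)^{2n_l}\le\Big(\frac{25\alpha^2}{m^2\epsilon}\Big)^{2n_l}.$$
It contains a pair $c_l^*=(\zeta,\xi)$ with $\gamma_l\|\zeta-z_l^*\|\le\delta/2$ and $\|\xi-x_l^*\|\le\delta/2$. Define the loss
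$$\ell_c(z,y)=\min\Big\{1,\ \Big(\frac{\|y-\xi\|-\gamma_l\|z-\zeta\|}{\delta}-1\Big)_+\Big\}.$$
It is continuous, and quasi-convex in $y$. Also $\ell_{c_l^*}(z,\bar\phi_l(z))=0$ for every $z$.

*One round.* Each candidate carries a weight $w_c$, initially $1$. Put
$$I_l(z,y)=\sum_{c\in\mathcal C_l}w_c\,\ell_c(z,y),\qquad Y_l(z)=\operatorname{conv}\ \arg\min_{y\in Q_l}I_l(z,y).$$
By continuity and Carathéodory's theorem, $Y_l$ has a closed graph and non-empty compact convex values. Kakutani's theorem gives $x\in\prod_lQ_l$ with $x_l\in Y_l(z_l)$ for all $l$, where $z=Ax+b$. Evaluate $\phi(z)$, and stop if $\|r(x)\|\le\epsilon\|r(0)\|$. Otherwise update
$$w_c\leftarrow w_c\Big(1-\ell_c(z_l,\bar\phi_l(z_l))+\frac{\ell_c(z_l,x_l)}{n_l+1}\Big),\qquad c\in\mathcal C_l,\ l\in[L].$$

*Analysis.* The point $x_l$ is a convex combination of $n_l+1$ minimizers. By quasi-convexity, each loss at $x_l$ is at most the sum of the losses at those minimizers. Therefore
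$$I_l(z_l,x_l)\le(n_l+1)\,I_l(z_l,\bar\phi_l(z_l)).$$
So the weights stay non-negative, and their total in each block never increases. The weight of $c_l^*$ never decreases.

Suppose a round does not stop. Since $\|r(x)\|\le2\alpha\|x-x^*\|$, we have $m\|x-x^*\|>3\delta$. By Definition 2.1, some block satisfies
$$\|x_l-x_l^*\|-\gamma_l\|z_l-z_l^*\|>3\delta .$$
In that block $\ell_{c_l^*}(z_l,x_l)=1$. The weight of $c_l^*$ is therefore multiplied by $1+1/(n_l+1)\ge2^{1/(n_l+1)}$.

This can happen at most $(n_l+1)\log_2|\mathcal C_l|$ times in block $l$. Summing over the blocks, and counting the first and last evaluations, gives the theorem. ∎

## Appendix E. Proofs of Theorem 3.2 and Corollary 3.3

### E.1. The number of evaluations

All knots lie in $\epsilon\mathbb Z$, and bounded cells have lengths $2^j\epsilon$ with $j\ge0$. For the analysis, define the CONE map
$$\phi_i^\epsilon(s)=\min_{t\in\epsilon\mathbb Z}\{\phi_i(t)+|s-t|\}.$$
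It satisfies $0\le\phi_i^\epsilon-\phi_i\le\epsilon$. Because $\phi_i$ is 1-Lipschitz, both this minimum and the one defining $\psi_i$ are attained at a nearest available point to the left or right of $s$. Hence $\psi_i=\phi_i^\epsilon$ at the knots and on the final cells.

Let $x^\epsilon$ solve $x^\epsilon=\phi^\epsilon(Ax^\epsilon)$, and put $z^\epsilon=Ax^\epsilon$. If the scheme stops, then $x=\phi^\epsilon(Ax)$, so the residual is at most $\epsilon$.

We claim that *every round that does not stop splits, for some $i$, the cell containing $z_i^\epsilon$.* Suppose not. Then for each $i$ there is a point $t$ in the closed segment from $z_i$ to $z_i^\epsilon$ with $\psi_i(t)=\phi_i^\epsilon(t)$. If $z_i$ is a knot or lies in a final cell, take $t=z_i$. Otherwise $z_i^\epsilon$ is outside the cell of $z_i$, and we take an endpoint of that cell. Thus
$$|x_i-x_i^\epsilon|\le|z_i-t|+|t-z_i^\epsilon|=|(A(x-x^\epsilon))_i|\qquad\text{for all }i .$$
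Since $m>0$, this forces $x=x^\epsilon$ and hence $z=z^\epsilon$. But then every cell split in this round contains its $z_i^\epsilon$, a contradiction.

Let $k\ge0$ be the least integer with $2^k\epsilon\ge|z_i^\epsilon|$. The cell containing $z_i^\epsilon$ is split at most $k+1$ times while unbounded, and at most $k$ times afterwards.

It remains to bound $z^\epsilon$. By Theorem 2.2, $\|x^\epsilon\|_\infty\le\|\phi(b)\|_\infty/m$ in the original notation. If $\phi$ takes values in $[-1,1]^n$, then $\|x^\epsilon\|_\infty\le2$. In either case $\|z^\epsilon\|_\infty\le Z$, so $k\le1+\log_2(1+Z/\epsilon)$. Summing $2k+1$ over the coordinates and adding the initial evaluation proves the bound.

### E.2. Each round is a P-LCP

Fix a coordinate $i$ with knots $t_1<\dots<t_k$, and consider the lines $g_j^\pm(s)=\phi_i(t_j)\pm(s-t_j)$. The Lipschitz property gives $g_j^+\ge g_{j+1}^+$.

Let $\psi^{(j)}$ be the envelope formed from the first $j$ knots. Then $\psi^{(1)}=\max(g_1^-,g_1^+)$. Since $\psi^{(j)}\ge g_{j+1}^+$,
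$$\psi^{(j+1)}=\max\big(\min(\psi^{(j)},g_{j+1}^-),\ g_{j+1}^+\big).$$
So $\psi_i$ is obtained from the line $g_1^-$ by $2k-1$ successive maxima or minima with lines of slope $\pm1$. Each such operation can be written as
$$y\leftarrow y+\sigma w,\qquad w=\big(\sigma(g(s)-y)\big)_+,$$
with $\sigma=1$ for a maximum and $\sigma=-1$ for a minimum. Collecting all coordinates, the equation $x=\psi(z)$ becomes
$$x=-z+Uw+c,\qquad w=(Fz+Gw+d)_+,$$
with $G$ strictly lower triangular. Substitute $z=Ax$, noting that $I+A$ is invertible by Lemma B.1. This leaves a complementarity problem in $w$ with matrix
$$M=I-G-FA(I+A)^{-1}U .$$

Let $S$ be a subset of the units $w$. Replace the ReLU by the identity on $S$, and by zero elsewhere. Each chain then outputs the line belonging to its last unit in $S$, or its initial line if it has no such unit. Therefore
$$D_S:=-I+U_{\cdot S}(I-G_{SS})^{-1}F_{S\cdot}$$
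is diagonal with entries $\pm1$. Since $\det(I-G_{SS})=1$, Sylvester's determinant identity and Lemma B.1 give
$$\det M_{SS}=\frac{\det(I-AD_S)}{\det(I+A)}>0 .$$
Hence $M$ is a P-matrix. In round $t$ each coordinate has at most $t$ knots, so the order of $M$ is at most $2nt$. ∎

### E.3. Polynomial-time equivalence

The function $\det(I-DA)$ is affine in each diagonal entry of $D$, so its minimum over $|D|\le I$ is attained at a vertex. There it is a positive rational of polynomial bit length. By Lemma B.1 and Cramer's rule, $\log(1/m)$ is polynomial in the input length. So is the number of rounds.

To handle finite precision, take $\epsilon=2^{-k-1}$. At a new knot $s$, compute a multiple of $\epsilon$ within $\epsilon$ of $\phi_i(s)$. Then project it onto the interval of values that keep the stored data 1-Lipschitz.

By induction, the stored values remain within $\epsilon$ of the true ones. Indeed, clipping their envelope between $\phi_i-\epsilon$ and $\phi_i+\epsilon$ gives a 1-Lipschitz interpolant $\phi_i'$. The value $\phi_i'(s)$ lies in the admissible interval, so the projection stays within $\epsilon$ of $\phi_i(s)$.

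Every finite part of the run is thus an exact run on a CONE map $\phi'$ with $|\phi'-\phi|\le\epsilon$. Theorem 3.2 bounds its length, and the output has residual at most $2\epsilon$ for $\phi$. All stored numbers have polynomial length.

Conversely, a P-LCP is a well-posed ReLU model. Corollary 2.7 turns it into a CONE model with $\psi=|\cdot|$. The solution is rational with polynomial bit length, and a residual of $2^{-k}$ locates it within $2^{-k}/m(A')$. For polynomially large $k$, continued fractions recover it exactly. ∎

## Appendix F. Proof of Theorem 3.4

Set
$$k=\Big\lfloor\tfrac16\log_3(1/\epsilon)\Big\rfloor\ge1,\qquad \delta=3^{-k},\qquad M=9nk/\delta .$$
Since $k9^k\le27^k\le\epsilon^{-1/2}$ and $216n\le\epsilon^{-1/2}$, we have $24M\epsilon\le\delta$. Define $A$ by
$$(Ax)_i=x_i/2+Mx_{i-1},\qquad x_0=0 .$$
Then $\lambda_{\rm pf}(|A|)=1/2$ and $\|A\|_\infty\le1/\epsilon$.

Consider a method that makes exactly $nk$ evaluations, padding if necessary. We answer them in $n$ phases of $k$ evaluations each. We repeatedly use the fact that 1-Lipschitz data with values in $[-1,1]$ extend to a 1-Lipschitz function $\mathbb R\to[-1,1]$.

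*The invariant.* In phase $i$, the functions $\phi_j$ and the equilibrium values $x_j^*$ are already fixed for $j<i$. Queries in coordinates $j>i$ receive the answer $0$. Put $y=Mx_{i-1}^*$, with $x_0^*=0$. We maintain an interval $I\subseteq[0,1]$ such that every query–answer pair $(t,v)$ in coordinate $i$ satisfies
$$|x-v|\le|y+x/2-t|\qquad\text{for all }x\in I. \tag{F.1}$$
We will arrange that, at the start of the phase, $y$ is at distance at least $2$ from all earlier queries in coordinate $i$. Then (F.1) holds for $I=[0,1]$.

*Answering a query.* Write the query as $t=y+s/2$. Suppose $s$ is at most the midpoint of $I$; the other case is symmetric. Let $c$ be the right endpoint of $I$, let $I'$ be the upper third of $I$, and put $v_0=(s+c)/2$.

For $x\in I'$ we have $(c+2s)/3\le x\le c$. This means that $v_0$ belongs to the interval
$$K_x=\{v:|x-v|\le|x-s|/2\}.$$
Let $V\subseteq[-1,1]$ be the interval of answers consistent with the earlier data. By (F.1), those data together with the point $(y+x/2,x)$ extend to a 1-Lipschitz function into $[-1,1]$. Hence $V$ meets $K_x$.

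The projection of $v_0$ onto $V$ therefore lies in $K_x$ for every $x\in I'$. We give this answer and replace $I$ by $I'$.

*Closing a phase.* After $k$ answers, $I$ has length $\delta$. Choose $x_i^*$ in the middle half of $I$. If $i<n$, we also require $Mx_i^*$ to be at distance at least $2$ from all queries made so far in coordinate $i+1$. This is possible because the excluded values have total length at most $4nk/M<\delta/2$.

For a data point $(t,v)$, consider the slack $|y+x/2-t|-|x-v|$ as a function of $x$. It has slope at least $1/2$ to the left of $v$, and at most $-1/2$ to the right of $v$. It is non-negative at both ends of $I$. So it is at least $\delta/8$ at $x_i^*$.

We may therefore fix $\phi_i$ so that it agrees with all the data and equals $x_i^*$ on the whole interval of radius $\delta/8$ around $z_i^*=y+x_i^*/2$.

*The output fails.* Suppose $\hat x$ has residual at most $\epsilon$, and put $\hat z=A\hat x$. We show by induction that $|\hat x_i-x_i^*|\le\epsilon$ for every $i$. Given this for $i-1$,
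$$|\hat x_i-x_i^*|\le\epsilon+|\hat z_i-z_i^*|,\qquad |\hat z_i-z_i^*|\le\tfrac12|\hat x_i-x_i^*|+M\epsilon .$$
Hence $|\hat z_i-z_i^*|\le(2M+1)\epsilon\le\delta/8$. So $\phi_i(\hat z_i)=x_i^*$, which completes the induction.

In the last phase, either endpoint of the middle half of $I$ can serve as $x_n^*$, with the same answers to all $nk$ evaluations. These endpoints are $\delta/2>2\epsilon$ apart. The method's output therefore fails for at least one of the two resulting maps. ∎
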